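\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym,cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent Proof.}{\hspace{\fill}$\Box$\medskip}

\begin{document}

\title{\bf The Deflected Subgradient Algorithm without Dual Solutions: Sharp Bounds on the Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask what the deflected subgradient (DSG) algorithm computes when the primal problem is infeasible, or is feasible but has no dual solution. A pure penalty method makes the constraint violation as small as its objective value allows. We show that DSG need not do so, and we determine the loss. If the deflection parameters are at least $\alpha>0$, the ratio of the violation to the least possible one has upper limit at most $1+2/\alpha$ and lower limit at most $\frac12\big(1+\sqrt{(2+\alpha)/(1+\alpha)}\,\big)<1.21$. These bounds hold for nonconvex problems in infinite dimensions with inexact subproblems, and both are optimal. For constant deflection, the dual sequence converges in direction if the violation is bounded away from zero or the data are semialgebraic, but not in general. For the sharp Lagrangian we compute the critical deflection of an infeasible problem. Above it, DSG solves the problem of least violation. Below it, the residuals never converge.
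\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Augmented Lagrangian; Deflected subgradient method; Infeasible problem; Least constraint violation; Nonconvex optimization; Unbounded multipliers.}
\end{verse}

\begin{verse}
{\bf AMS subject classifications.} {\sf 49M29; 90C26; 90C46; 90C48; 65K10.}
\end{verse}

\section{Introduction}

Augmented Lagrangian duality replaces a nonconvex constrained problem by the maximization of a concave function of a multiplier $y$ and a penalty parameter $c$. The deflected subgradient (DSG) algorithm performs this maximization. For the problem of minimizing $\varphi_0(x)$ subject to $h(x)=0$, it finds an approximate global minimizer $x_k$ of
\[
\varphi_0(x)-\la A(h(x)),y_k\ra+c_k\,\sigma(h(x)),
\]
and uses the residual $z_k=h(x_k)$ to set
\[
y_{k+1}=y_k-s_kA(z_k),\qquad c_{k+1}=c_k+(1+\alpha_k)s_k\sigma(z_k).
\]
Here $\sigma$ measures the violation, the map $A$ satisfies $\|A(z)\|\le\sigma(z)$, and $\alpha_k>0$ is the deflection parameter.

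Gasimov~\cite{Gdsg} introduced the method for the sharp Lagrangian, where $A=I$ and $\sigma$ is the norm. Burachik, Iusem and Melo proved primal convergence in finite dimensions~\cite{BIM2010} and then in Banach spaces~\cite{BIM2013}. Burachik and Kaya~\cite{BKdsg} introduced a matrix $A$ in the linear term. Burachik and Liu~\cite{BL} allowed a general map $A$ in infinite dimensions, so that a single theory covers both the sharp Lagrangian and the pure penalty method $A=0$. Their convergence theorems read the same for every $A$ and every admissible deflection. They assume that the problem is feasible. When there is no dual solution, they show that the dual sequence is unbounded, which is unavoidable for a wide class of methods~\cite{Dol}.

Our question is whether $A$ and the deflection leave a trace in the limit when the dual sequence is unbounded. In particular, {\em what does DSG minimize when the constraints cannot be met?} The multiplier can grow at the same rate as the penalty parameter, so the linear term need not become negligible.

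Infeasibility has been studied for other dual methods. On convex problems, the quadratic augmented Lagrangian method solves the closest feasible problem under suitable assumptions; see Chiche and Gilbert~\cite{CG}, Dai and Zhang~\cite{DZ}, and Andrews, Carpentier and Taylor~\cite{ACT}. For nonconvex problems, the methods in~\cite{BMP,GMP} keep the multipliers in a bounded set, and so behave asymptotically like penalty methods. The work closest to ours is that of \"Onnheim, Gustavsson, Str\"omberg, Patriksson and Larsson~\cite{OGSPL}. They apply a subgradient method to the classical dual of an inconsistent convex program, and show that averages of the primal iterates minimize the Euclidean norm of the infeasibility.

We work in the nonconvex setting of~\cite{BL}, with no safeguard on the multipliers, and obtain the following results.
\begin{itemize}
\item[(i)] Let $d$ be the infimum of the violation. If $d>0$, put $\rho_k=\sigma(z_k)/d$. If $d=0$, divide instead by the least violation compatible with the current objective value. For $\alpha_k\ge\alpha$ we prove that
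\[
\limsup_k\rho_k\le1+\frac2\alpha,\qquad
\liminf_k\rho_k\le\frac12\Big(1+\sqrt{\frac{2+\alpha}{1+\alpha}}\,\Big)<\frac{1+\sqrt2}{2}.
\]
Neither constant can be lowered (Theorems~\ref{th:ratio} and~\ref{th:sharp}).
\item[(ii)] For $\alpha_k\equiv\alpha$, the quotient $y_k/c_k$ converges strongly if $d>0$ or if the data are semialgebraic. The limit does not depend on the starting point or the stepsizes (Theorem~\ref{th:dir}). For general data it may fail to exist.
\item[(iii)] For $d>0$ and $\alpha_k\equiv\alpha$, the quantity that DSG minimizes is
\[
\|\text{mean of }A(z)\|^2+(1+\alpha)\,(\text{mean of }\sigma(z))^2,
\]
over mixtures of attainable residuals (Theorem~\ref{th:mean}). When $\sigma$ is a norm, $A=0$ is the only linear map for which DSG always minimizes the violation.
\item[(iv)] For the sharp Lagrangian, every problem with $d>0$ has an explicit critical deflection $\alpha_*$. If $\alpha>\alpha_*$, the iterates solve the problem of least violation, with no averaging. If $\alpha<\alpha_*$, the residuals do not converge, whatever the starting point and the stepsizes (Theorem~\ref{th:crit}).
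\end{itemize}

Two ingredients come from earlier work. The summation argument behind (ii) is the perceptron-type argument that Ji, Dud\'ik, Schapire and Telgarsky~\cite{JDST} use for gradient descent on smooth losses. We apply it to least-norm points of primal level sets, in place of their regularization path. Result (iii) is the counterpart for DSG of the ergodic theorems in~\cite{LPS,OGSPL}, and least-norm points have described diverging iterations at least since Pazy~\cite{Pazy}. Our main results are (i) and (iv), for which we know of no earlier counterpart.

Section~\ref{sec:pre} collects some tools. Section~\ref{sec:PD} sets up the duality framework and an auxiliary least-norm problem. Section~\ref{sec:DSG} contains the analysis of the algorithm, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a reflexive Banach space and $H$ is a real Hilbert space. The symbol $\rightharpoonup$ denotes weak convergence. Other limits and all closures refer to the norm. We use three standard facts.

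\begin{fact}[least-norm point]\label{f:proj}
A nonempty closed convex subset $C$ of a Hilbert space has a unique point $v$ of least norm. It is characterized by $v\in C$ and $\la w-v,v\ra\ge0$ for all $w\in C$. Consequently, $\|w-v\|^2\le\|w\|^2-\|v\|^2$ for all $w\in C$.
\end{fact}

\begin{fact}[weighted means]\label{f:mean}
If $t_k>0$, $\sum_kt_k=\infty$ and $\varepsilon_k\to0$, then $\sum_{k<n}t_k\varepsilon_k=o\big(\sum_{k<n}t_k\big)$.
\end{fact}

The word {\em definable} refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets; see~\cite{vdD}.

\begin{fact}[definable functions]\label{f:omin}
A set described by a first-order formula in definable sets is definable. A bounded definable map from an interval $(a,b)$ to $\R^n$, where $b\le+\infty$, has a limit at $b$.
\end{fact}

The following function serves as a potential in the proof of Theorem~\ref{th:ratio}.

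\begin{lemma}[a potential]\label{lem:Phi}
Let $\Phi(p):=\|p\|-\ln(1+\|p\|)\ge0$. For all $p,h\in H$,
\[
\Phi(p+h)\le\Phi(p)+\frac{\la p,h\ra}{1+\|p\|}+\frac{\|h\|^2}{2}.
\]
\end{lemma}
\begin{proof}
We have $\Phi(p)=\psi(\|p\|^2)$, where $\psi'(t)=1/(2+2\sqrt t)$ is decreasing on $[0,\infty)$. Hence $\psi$ is concave. Bound $\psi(\|p+h\|^2)$ by the tangent to $\psi$ at $\|p\|^2$.
\end{proof}

\section{Primal and Dual Problems}\label{sec:PD}

\subsection{Theoretical Framework}

We adopt the framework of~\cite{BL}, without the requirement of feasibility. The data are $f:X\times H\to\R\cup\{+\infty\}$, $\sigma:H\to[0,+\infty]$ and $A:H\to H$. They satisfy the following assumptions.
\begin{itemize}
\item[$\bf(H)$] The function $f$ is proper and weakly lower semicontinuous (w-lsc). It is also weakly level-compact: for all $\bar z\in H$ and $\lambda\in\R$, there is a weakly compact set that contains $\{x:f(x,z)\le\lambda\}$ for every $z$ in some weak neighbourhood of $\bar z$.
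\item[$\bf(S)$] The function $\sigma$ is w-lsc and vanishes exactly at $0$. The set $\{z:\sigma(z)\le K_\sigma\}$ is bounded for some $K_\sigma>0$.
\item[$\bf(A_0)$] $\|A(z)\|\le\sigma(z)$ for all $z\in H$.
\item[$\bf(A_1)$] Each function $\la A(\cdot),y\ra$, with $y\in H$, is weakly upper semicontinuous.
\end{itemize}
The primal problem $(P)$ is to minimize $f(\cdot,0)$ over $X$. For the problem in the Introduction, $f(x,z)$ equals $\varphi_0(x)$ if $h(x)=z$, and $+\infty$ otherwise. Put
\[
\beta(z):=\inf_{x\in X}f(x,z),\qquad M_P:=\beta(0),\qquad Z:=\{z:\beta(z)<+\infty,\ \sigma(z)<+\infty\}.
\]
We call $Z$ the set of {\em attainable residuals}, and assume that it is nonempty. Problem $(P)$ is infeasible when $M_P=+\infty$. The dual problem is to maximize
\[
q(y,c):=\inf_{z\in Z}\{\beta(z)-\la A(z),y\ra+c\sigma(z)\}
\]
over $H\times\R_+$. The function $q$ is upper semicontinuous, never equals $+\infty$, and satisfies $q\le M_P$. We assume that $q\not\equiv-\infty$, and we study the following situation.
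\begin{itemize}
\item[$\bf(N)$] $q(y,c)<M_P$ for all $(y,c)\in H\times\R_+$.
\end{itemize}
Every infeasible problem satisfies $\bf(N)$. For a feasible problem we have $\sup q=M_P$ by~\cite[Theorem 3.1]{BL}, so $\bf(N)$ says that there is no dual solution.

\begin{definition}[least violation]\label{def:d}
For $\lambda\in\R$, let
\[
Z_\lambda:=\{z\in Z:\beta(z)\le\lambda\},\qquad d(\lambda):=\inf_{z\in Z_\lambda}\sigma(z),\qquad d:=\inf_{z\in Z}\sigma(z).
\]
\end{definition}

Thus $d(\lambda)$ is the least violation needed to bring the objective down to $\lambda$, and $d(\lambda)\downarrow d$ as $\lambda\to+\infty$. If $d>0$, then $M_P=+\infty$. Since $q(0,0)<M_P$, the set $Z_\lambda$ is nonempty for some $\lambda<M_P$.

Parts (i) and (ii) of the next lemma are essentially in~\cite{BL}. We include the proof because we need the value $+\infty$ as well.

\begin{lemma}[semicontinuity]\label{lem:lsc}\hfill
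\begin{itemize}
\item[(i)] If $\sigma(z_n)\to0$, then $z_n\rightharpoonup0$.
\item[(ii)] If $z_n\rightharpoonup z$ and $x_n\in X$, then $\beta(z)\le\liminf_nf(x_n,z_n)$. If also $\sup_nf(x_n,z_n)<+\infty$, then $\{x_n\}$ is bounded.
\item[(iii)] $d(\lambda)>0$ for every $\lambda<M_P$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By $\bf(S)$, the sequence is bounded and $\sigma$ vanishes at each of its weak accumulation points.

(ii) Suppose that $f(x_n,z_n)\le\lambda\in\R$ for all $n$. By $\bf(H)$, a tail of $\{x_n\}$ lies in a weakly compact set. So $\{x_n\}$ is bounded, and a subsequence converges weakly to some $x$ with $\beta(z)\le f(x,z)\le\lambda$. The first claim follows by applying this to a subsequence, for any real $\lambda>\liminf_nf(x_n,z_n)$.

(iii) If $d(\lambda)=0$, there are $(x_n,z_n)$ with $\sigma(z_n)\to0$ and $f(x_n,z_n)\le\lambda+1/n$. Then $M_P\le\lambda$ by (i) and (ii).
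\end{proof}

Our examples have the following form. Given a nonempty compact set $Z\subset H$ and a continuous $\varphi_0:Z\to\R$, let $P(Z,\varphi_0)$ be the problem of minimizing $\varphi_0$ over $Z$ subject to $x=0$. That is, $X=H$, and $f(x,z)$ equals $\varphi_0(x)$ if $x=z\in Z$ and $+\infty$ otherwise. Then $\bf(H)$ holds and $\beta=\varphi_0$ on $Z$.

\subsection{A Least-Norm Problem}

Fix $\alpha>0$ and set
\[
\gamma:=1+\alpha,\qquad\kappa:=\frac12\Big(1+\sqrt{1+1/\gamma}\,\Big).
\]
Since $4\gamma\kappa(\kappa-1)=1$, we have
\begin{equation}\label{eq:kappa}
\kappa(\tau^2+\gamma)-(\tau+\gamma)=\kappa\Big(\tau-\frac1{2\kappa}\Big)^2\ge0\qquad\text{for all }\tau\in\R.
\end{equation}
We equip $H\times\R$ with the inner product $[(a,m),(a',m')]:=\la a,a'\ra+\gamma mm'$ and write $|\cdot|$ for its norm. Where $\sigma$ is finite, put
\[
g(z):=(A(z),\sigma(z)),\qquad\text{so that}\qquad|g(z)|\le\sqrt{1+\gamma}\,\sigma(z).
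\]

\begin{definition}[least-norm points]
Let $C$ be the closed convex hull of $g(Z)$, and let $v=(a,m)$ be its point of least norm $|\cdot|$. When $Z_\lambda\neq\emptyset$, define $C_\lambda$ and $v_\lambda=(a_\lambda,m_\lambda)$ in the same way from $Z_\lambda$.
\end{definition}

By $\bf(A_0)$ and convexity, $\|a\|\le m$ and $\|a_\lambda\|\le m_\lambda$. Also, $m\ge d$ and $m_\lambda\ge d(\lambda)$. We call the problem {\em tame} if $H=\R^n$ and the set $Z$ and the restrictions of $\beta$, $A$, $\sigma$ to $Z$ are definable. This is the case when $X$ and $H$ are finite dimensional and $f$, $A$, $\sigma$ are semialgebraic.

\begin{proposition}[properties of the least-norm points]\label{prop:v}\hfill
\begin{itemize}
\item[(i)] If $d>0$, then $d\le m\le\kappa d$, and $v_\lambda\to v$ as $\lambda\to+\infty$.
\item[(ii)] If $d>0$ or the problem is tame, then the following limit exists:
\begin{equation}\label{eq:xi}
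\xi:=\lim_{\lambda\uparrow M_P}a_\lambda/m_\lambda.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\tau:=\|a\|/m$. For $z\in Z$, Fact~\ref{f:proj} and $\bf(A_0)$ give
\[
m^2(\tau^2+\gamma)=|v|^2\le[g(z),v]\le\sigma(z)\,m(\tau+\gamma).
\]
By \eqref{eq:kappa}, $m\le\kappa\sigma(z)$, and so $m\le\kappa d$. The sets $C_\lambda$ increase with $\lambda$ and their union is dense in $C$. Hence $|v_\lambda|\downarrow|v|$, and $v_\lambda\to v$ by Fact~\ref{f:proj}.

(ii) The quotient is well defined by Lemma~\ref{lem:lsc}(iii), and its norm is at most $1$. If $d>0$, then $\xi=a/m$ by (i). In the tame case, each point of the convex hull of $g(Z_\lambda)$ is a convex combination of $n+2$ points of $g(Z_\lambda)$. So the graph of $\lambda\mapsto a_\lambda/m_\lambda$ is given by a first-order formula, and Fact~\ref{f:omin} applies.
\end{proof}

\section{Deflected Subgradient Algorithm (DSG)}\label{sec:DSG}

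\subsection{Definition and Basic Estimates}

The algorithm of~\cite{BL} can stop only when $z_k=0$. Under $\bf(N)$ this never happens if $(P)$ is infeasible or if the subproblems are solved exactly. We consider infinite runs with $z_k\ne0$ for all $k$, and so we omit the stopping test.

\begin{algorithm}[DSG]\rm\hfill

\noindent{\bf Step 0.} Take $(y_0,c_0)\in H\times\R_+$ with $q_0:=q(y_0,c_0)>-\infty$, a bounded sequence $\alpha_k\ge\alpha$, and tolerances $r_k\ge0$ with $r_k\to0$. Set $k:=0$.

\noindent{\bf Step 1.} Find $(x_k,z_k)\in X\times Z$ with
\[
f(x_k,z_k)-\la A(z_k),y_k\ra+c_k\sigma(z_k)\le q(y_k,c_k)+r_k.
\]
{\bf Step 2.} Choose $s_k>0$ and set
\[
y_{k+1}:=y_k-s_kA(z_k),\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k).
\]
Increase $k$ by one and return to Step 1.
\end{algorithm}

We abbreviate
\[
f_k:=f(x_k,z_k),\quad\sigma_k:=\sigma(z_k),\quad t_k:=s_k\sigma_k,\quad\ell_k(z):=-\la A(z),y_k\ra+c_k\sigma(z).
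\]
With this notation, Step 1 reads
\begin{equation}\label{eq:step1}
f_k+\ell_k(z_k)\le\beta(z)+\ell_k(z)+r_k\qquad\text{for all }z\in Z.
\end{equation}

\begin{lemma}[a priori bounds]\label{lem:apriori}
In every run, $\|y_k-y_0\|\le(c_k-c_0)/\gamma$, the sequence $\{\sigma_k\}$ is bounded, and $\{f_k\}$ is bounded below. If $c_k\to\infty$ and $d=0$, then $\sigma_k\to0$.
\end{lemma}
\begin{proof}
Let $\Delta_k:=c_k-c_0$. By $\bf(A_0)$, $\|y_k-y_0\|\le\sum_{j<k}t_j\le\Delta_k/\gamma$. Therefore
\[
(1-1/\gamma)\Delta_k\sigma(z)\le\ell_k(z)-\ell_0(z)\le(1+1/\gamma)\Delta_k\sigma(z)\qquad(z\in Z).
\]
Combine this with \eqref{eq:step1} and with $f_k+\ell_0(z_k)\ge q_0$. For $k\ge1$ and $z\in Z$ we obtain
\[
(1-1/\gamma)\sigma_k\le(1+1/\gamma)\sigma(z)+\frac{\beta(z)+\ell_0(z)-q_0+r_k}{\Delta_k}.
\]
Since $\Delta_k\ge\Delta_1>0$, both claims on $\sigma_k$ follow. Finally, $f_k\ge q_0-(\|y_0\|+c_0)\sigma_k$.
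\end{proof}

\begin{definition}[divergent run]
A run of DSG is {\em divergent} if
\begin{itemize}
\item[\rm(D1)] $\{t_k\}$ is bounded and $\sum_kt_k=\infty$ (so that $c_k\to\infty$), and
\item[\rm(D2)] $r_k=o(c_k\sigma_k)$.
\end{itemize}
\end{definition}

This covers the two stepsize rules of~\cite{BL}. For constants $0<\eta<\eta'$ and a sequence $\theta_k\in[0,\eta']$ with $\sum_k\theta_k=\infty$, they are
\begin{align*}
\text{DSG-1:}&\quad\min\{\eta,\|A(z_k)\|+\|z_k\|\}\le s_k\le\max\{\eta',\sigma_k+\|z_k\|\},\\
\text{DSG-2:}&\quad\theta_k\le t_k\le\eta'.
\end{align*}
The stepsizes of DSG-1 are bounded if they are constant or, by Lemma~\ref{lem:apriori}, if $\sigma$ is coercive.

\begin{proposition}[DSG-1 and DSG-2 are divergent]\label{prop:div}
Every infinite run of DSG-2, and every infinite run of DSG-1 with bounded stepsizes, satisfies {\rm(D1)}. It also satisfies {\rm(D2)} if $d>0$, or if $r_k=O(\sigma_k)$, which is condition $(\Gamma_0)$ of~\cite{BL}.
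\end{proposition}
\begin{proof}
In view of Lemma~\ref{lem:apriori}, only the divergence of $\sum_kt_k$ for DSG-1 needs proof. Suppose that the sum is finite. Then $(y_k,c_k)$ converges to some $(\bar y,\bar c)$, and $\min\{\eta,\|z_k\|\}\sigma_k\to0$. By Lemma~\ref{lem:lsc}(i), $z_k\rightharpoonup0$ along a subsequence. Since $\{A(z_k)\}$ is bounded, $\bf(A_1)$ gives $\liminf\ell_k(z_k)\ge0$ along this subsequence. Lemma~\ref{lem:lsc}(ii), Step 1 and the upper semicontinuity of $q$ now give $M_P\le q(\bar y,\bar c)$. This contradicts $\bf(N)$.
\end{proof}

To treat feasible and infeasible problems together, we attach to each iterate a level
\[
\lambda_k:=f_k\quad\text{if }d=0,\qquad\qquad\lambda_k:=f_k+\sqrt{c_k}\quad\text{if }d>0.
\]
In both cases $z_k\in Z_{\lambda_k}$.

\begin{lemma}[removing the objective]\label{lem:level}
In a divergent run, $\lambda_k\to M_P$, and $\lambda_k<M_P$ for all large $k$. Moreover, there are $\varepsilon_k\to0$ such that, for $k\ge1$,
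\begin{equation}\label{eq:key}
\ell_k(z_k)\le\ell_k(z)+\varepsilon_kc_k\sigma_k\qquad\text{for all }z\in Z_{\lambda_k}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:step1}, inequality \eqref{eq:key} holds with $\varepsilon_k:=(\lambda_k-f_k+r_k)/(c_k\sigma_k)$. This tends to $0$ by (D2) and, when $d>0$, by $\sigma_k\ge d$.

If $d>0$, then $\lambda_k\to+\infty=M_P$ because $\{f_k\}$ is bounded below. Let $d=0$. Then $\sigma_k\to0$, so $\liminf_kf_k\ge M_P$ by Lemma~\ref{lem:lsc}. This settles the case $M_P=+\infty$. If $M_P$ is finite, take $z=0$ in \eqref{eq:step1} to get
\[
f_k\le M_P+r_k-(c_k-\|y_k\|)\sigma_k.
\]
Since $\limsup_k\|y_k\|/c_k\le1/\gamma<1$, condition (D2) gives $f_k<M_P$ for large $k$.
\end{proof}

\subsection{Bounds on the Constraint Violation}

\begin{definition}[excess ratio]
The {\em excess ratio} of the $k$th iterate is
\[
\rho_k:=\sigma_k/d\quad\text{if }d>0,\qquad\qquad\rho_k:=\sigma_k/d(f_k)\quad\text{if }d=0.
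\]
\end{definition}

By Lemmas~\ref{lem:lsc}(iii) and~\ref{lem:level}, each divergent run has an index $k_0\ge1$ such that $1\le\rho_k<\infty$ for all $k\ge k_0$.

\begin{theorem}[universal bounds on the violation]\label{th:ratio}
Every divergent run has the following properties.
\begin{itemize}
\item[(i)] $\limsup_k\rho_k\le1+2/\alpha$. If $A=0$, then $\rho_k\to1$.
\item[(ii)] The weights $\omega_k:=t_k/c_{k+1}$ have infinite sum, and
\[
\liminf_{n\to\infty}\ \frac{\sum_{k=k_0}^n\omega_k/\rho_k}{\sum_{k=k_0}^n\omega_k}\ \ge\ \frac1\kappa.
\]
In particular, $\liminf_k\rho_k\le\kappa<(1+\sqrt2)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $p_k:=y_k/c_k$ and $u_k:=A(z_k)/\sigma_k$. Then $\|u_k\|\le1$ and $\limsup_k\|p_k\|\le1/\gamma$. We also have $d(\lambda_k)/\sigma_k=1/\rho_k+o(1)$. Indeed, for $d=0$ this is the definition of $\rho_k$, and for $d>0$ it follows from $d(\lambda_k)\to d$ and $\sigma_k\ge d$.

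In \eqref{eq:key}, bound $\ell_k(z)$ by $(c_k+\|y_k\|)\sigma(z)$, take the infimum over $Z_{\lambda_k}$, and divide by $c_k\sigma_k$. This gives
\begin{equation}\label{eq:ratio}
1-\la u_k,p_k\ra\le\frac{1+\|p_k\|}{\rho_k}+o(1).
\end{equation}

(i) By \eqref{eq:ratio},
\[
\liminf_k\frac1{\rho_k}\ge\liminf_k\frac{1-\|p_k\|}{1+\|p_k\|}\ge\frac{\gamma-1}{\gamma+1}=\frac{\alpha}{2+\alpha}.
\]
If $A=0$, then $\ell_k=c_k\sigma$, and the same computation gives $1\le1/\rho_k+o(1)$.

(ii) We have $c_k/c_{k+1}=1-(1+\alpha_k)\omega_k$. If $\sum_k\omega_k$ were finite, the product of these quotients over $k\ge1$ would be positive, contradicting $c_k\to\infty$. Also, $\omega_k\to0$ by (D1). Step 2 can be written as
\[
p_{k+1}=p_k-\omega_k\big(u_k+(1+\alpha_k)p_k\big),
\]
where the vector in parentheses is bounded. We apply Lemma~\ref{lem:Phi}, then \eqref{eq:ratio}, and then \eqref{eq:kappa} with $\tau=\gamma\|p_k\|$:
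\begin{align*}
\frac{\Phi(p_{k+1})-\Phi(p_k)}{\omega_k}
&\le\frac{-\la u_k,p_k\ra-\gamma\|p_k\|^2}{1+\|p_k\|}+o(1)\\
&\le\frac1{\rho_k}-\frac{1+\gamma\|p_k\|^2}{1+\|p_k\|}+o(1)
\ \le\ \frac1{\rho_k}-\frac1\kappa+o(1).
\end{align*}
Multiply by $\omega_k$ and sum from $k_0$ to $n$. The sum of the left-hand sides is at least $-\Phi(p_{k_0})$, so Fact~\ref{f:mean} gives the result.
\end{proof}

\subsection{The Direction of the Dual Sequence}

{\bf In the rest of the paper the deflection is constant: $\alpha_k=\alpha$ for all $k$.} Put $w_k:=(-y_k,c_k/\gamma)$ and $g_k:=g(z_k)$. Then
\begin{equation}\label{eq:w}
\ell_k(z)=[g(z),w_k],\qquad w_{k+1}=w_k+s_kg_k,\qquad|w_k|\ge c_k/\sqrt\gamma.
\end{equation}

\begin{theorem}[convergence in direction]\label{th:dir}
Assume that the limit $\xi$ in \eqref{eq:xi} exists, as it does when $d>0$ or the problem is tame. Let $e:=(\xi,1)/|(\xi,1)|$. In every divergent run, $w_k/|w_k|\to e$, and hence $y_k/c_k\to-\xi/\gamma$. Moreover,
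\begin{equation}\label{eq:contact}
[g_k,e]=|v_{\lambda_k}|+o(\sigma_k).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:level}, $v_{\lambda_k}/|v_{\lambda_k}|\to e$. Inequality \eqref{eq:key} is affine in $g(z)$, so it remains true with $g(z)$ replaced by any point of $C_{\lambda_k}$. In particular,
\[
[g_k,w_k]\le[v_{\lambda_k},w_k]+\varepsilon_kc_k\sigma_k\le|v_{\lambda_k}|\,|w_k|+\varepsilon_kc_k\sigma_k.
\]
Since $g_k\in C_{\lambda_k}$, Fact~\ref{f:proj} gives $|v_{\lambda_k}|\le[g_k,v_{\lambda_k}]/|v_{\lambda_k}|$. Using $|g_k|=O(\sigma_k)$ and \eqref{eq:w}, we deduce that
\begin{equation}\label{eq:sandwich}
\frac{[g_k,w_k]}{|w_k|}-o(\sigma_k)\ \le\ |v_{\lambda_k}|\ \le\ [g_k,e]+o(\sigma_k).
\end{equation}
By concavity of the square root,
\[
|w_{k+1}|\le|w_k|+\frac{s_k[g_k,w_k]}{|w_k|}+\frac{s_k^2|g_k|^2}{2|w_k|}.
\]
The last term is $O(t_k^2/c_k)=o(t_k)$ by (D1). Together with \eqref{eq:sandwich}, this shows that the nonnegative numbers $D_k:=|w_k|-[w_k,e]$ satisfy $D_{k+1}\le D_k+o(t_k)$. By Fact~\ref{f:mean}, $D_k=o(c_k)=o(|w_k|)$. Therefore
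\[
\Big|\frac{w_k}{|w_k|}-e\Big|^2=\frac{2D_k}{|w_k|}\to0.
\]
Dividing the first component of $w_k$ by the second gives $-\gamma y_k/c_k\to\xi$. Finally, \eqref{eq:contact} follows from \eqref{eq:sandwich}.
\end{proof}

Some hypothesis on the data is needed. As in the counterexample of~\cite{JDST} for gradient descent, we let the data alternate between two regimes.

\begin{example}[no limiting direction]\rm
Let $H=\R$, $A=I$, and let $\sigma$ be the absolute value. Consider $P(Z,\varphi_0)$ with
\[
Z:=\{0\}\cup\{\zeta_n:n\ge1\},\qquad\zeta_n:=(-1)^n/(n!)^2,\qquad\varphi_0:=-\sqrt{\sigma}.
\]
This problem is feasible and satisfies $\bf(N)$. Take a divergent run with $r_k\equiv0$ and $(y_0,c_0)=(0,0)$. Then $(1-1/\gamma)c_k\sigma\le\ell_k\le2c_k\sigma$.

Let $n$ be large, and suppose that $c_k$ lies in the interval $I_n$ with endpoints $n!\,n^{-2/3}$ and $n!\,n^{-1/3}$. The function $\varphi_0+\ell_k$ is positive at $\zeta_j$ for $j<n$. It is at least $-1/(n+1)!$ at $0$ and at $\zeta_j$ for $j>n$. At $\zeta_n$ it is at most $-(1-2n^{-1/3})/n!$. Hence $z_k=\zeta_n$.

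Let $i$ be the first index with $c_i\in I_n$, and $i'$ the first with $c_{i'}>\max I_n$. By (D1), these exist for large $n$, and $c_i/c_{i'}\to0$ as $n\to\infty$. Since $y_{i'}=y_i-(-1)^n(c_{i'}-c_i)/\gamma$, both $1/\gamma$ and $-1/\gamma$ are accumulation points of $\{y_k/c_k\}$.
\end{example}

\subsection{The Limit Problem in the Infeasible Case}

Let $d>0$ and put $S_n:=\sum_{k<n}s_k$. In a divergent run $\{s_k\}$ is bounded, because $s_k\le t_k/d$. Also $S_n\to\infty$, because $\{\sigma_k\}$ is bounded.

Define the {\em relaxed value} $M_R$ as the infimum of $\liminf_n\sum_i\pi^n_i\beta(z^n_i)$ over all sequences of finite convex combinations with $z_i^n\in Z$ and $\sum_i\pi^n_ig(z^n_i)\to v$. It is the best mean objective value among the mixtures of residuals that solve the least-norm problem.

\begin{lemma}[energy estimate]\label{lem:energy}
Let $d>0$, and put $b_k:=g_k-v$ and $W_k:=w_k-S_kv$. Then $[b_k,v]\ge0$ and $M_R>-\infty$. For every real $\mu\ge M_R$,
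\begin{align}
&f_k-\mu+[b_k,W_k]+S_k[b_k,v]\le r_k,\label{eq:E1}\\
&|W_{k+1}|^2\le|W_k|^2+2s_k(\mu-f_k+r_k)+s_k\big(s_k|b_k|^2-2S_k[b_k,v]\big).\label{eq:E2}
\end{align}
\end{lemma}
\begin{proof}
The first claim follows from Fact~\ref{f:proj}. Average \eqref{eq:step1} over the convex combinations that define $M_R$ and pass to the limit. This gives $f_k+[g_k,w_k]\le M_R+[v,w_k]+r_k$, which implies $M_R>-\infty$ and \eqref{eq:E1}. For \eqref{eq:E2}, expand the squared norm of $W_{k+1}=W_k+s_kb_k$ and use \eqref{eq:E1}.
\end{proof}

\begin{theorem}[what DSG minimizes]\label{th:mean}
Let $d>0$. Every divergent run has the following properties.
\begin{itemize}
\item[(i)] $[g_k-v,v]\to0$, and
\[
\frac1{S_n}\sum_{k<n}s_kA(z_k)\to a,\qquad\frac1{S_n}\sum_{k<n}s_k\sigma(z_k)\to m,\qquad\text{where }d\le m\le\kappa d.
\]
\item[(ii)] If $M_R<+\infty$, these means converge at the rate $O(S_n^{-1/2})$.
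\item[(iii)] If $s_k\to0$, then $S_n^{-1}\sum_{k<n}s_kf_k\to M_R$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:v}, $v_{\lambda_k}\to v$ and $e=v/|v|$. So \eqref{eq:contact} gives $[g_k,e]\to|v|$, which is the first claim. By Fact~\ref{f:mean}, $[w_n,e]/S_n\to|v|$. Since $w_n/|w_n|\to e$, it follows that $w_n/S_n\to v$. The two means are the components of $(w_n-w_0)/S_n$.

(ii) Summing \eqref{eq:E2} with $\mu=M_R$, and using $[b_k,v]\ge0$, we get
\begin{equation}\label{eq:sum}
|W_n|^2+2\sum_{k<n}s_k(f_k-M_R)\le|w_0|^2+\sum_{k<n}s_k\big(2r_k+s_k|b_k|^2\big).
\end{equation}
The sequences $\{r_k\}$, $\{s_k\}$, $\{b_k\}$ are bounded, and $\{f_k\}$ is bounded below. Hence $|W_n|^2=O(S_n)$. The error of the means is $(W_n-w_0)/S_n$.

(iii) The lower limit is at least $M_R$, by (i) and the inequality $f_k\ge\beta(z_k)$. If $M_R<+\infty$, the right-hand side of \eqref{eq:sum} is $o(S_n)$, so the upper limit is at most $M_R$.
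\end{proof}

The next corollary shows that the bias $m>d$ occurs for every linear term that is not simply a function of the violation.

\begin{corollary}[every genuine multiplier term creates a bias]\label{cor:bias}
Let $\sigma$ be an equivalent norm on $H$. Suppose that $A$ is not constant on some sphere of $\sigma$, which holds for every nonzero linear map. Then, for every $\alpha>0$, there is a problem with two attainable residuals and $d>0$ on which every divergent run satisfies $\limsup_k\sigma(z_k)>d$.
\end{corollary}
\begin{proof}
Take $z,z'$ with $\sigma(z)=\sigma(z')>0$, $A(z)\ne A(z')$ and $\|A(z)\|\ge\|A(z')\|$. Then $\la A(z')-A(z),A(z)\ra<0$. By $\bf(A_1)$, for some $\rho>1$ close to $1$,
\[
[g(\rho z')-g(z),g(z)]=\la A(\rho z')-A(z),A(z)\ra+\gamma(\rho-1)\sigma(z)^2<0.
\]
Consider $P(\{z,\rho z'\},0)$. The point $v$ lies on the segment from $g(z)$ to $g(\rho z')$, and $v\ne g(z)$ by Fact~\ref{f:proj}. Hence $m>\sigma(z)=d$, and Theorem~\ref{th:mean}(i) applies.
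\end{proof}

\subsection{Optimality of the Constants}

The lower bounds below hold for all starting points and all stepsizes allowed by (D1). Divergent runs exist on these problems by Proposition~\ref{prop:div}, since their subproblems can be solved exactly.

\begin{theorem}[the bounds are sharp]\label{th:sharp}
Let $\alpha>0$, $A=I$ and $\sigma=\|\cdot\|$.
\begin{itemize}
\item[(i)] For every $\rho\in(1,1+2/\alpha)$ there is an infeasible problem with $H=\R$ on which every divergent run has $\limsup_k\rho_k=\rho$.
\item[(ii)] For every $\rho\in(1,\kappa)$ there are two semialgebraic problems with $H=\R^2$, one infeasible and one feasible, on which every divergent run has $\rho_k=\rho$ for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Consider $P(\{1,-\rho\},0)$, for which $d=1$. We have
\[
[g(-\rho)-g(1),g(1)]=-(1+\rho)+\gamma(\rho-1)<0.
\]
As in Corollary~\ref{cor:bias}, this gives $m>1$. So $z_k=-\rho$ infinitely often.

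(ii) Let $\tau:=1/(2\kappa)$, and put
\[
z_\pm:=\big(\tau,\pm\sqrt{1-\tau^2}\big),\qquad z_\circ:=(1/\rho,0),\qquad\bar v:=\tfrac12\big(g(z_+)+g(z_-)\big)=((\tau,0),1).
\]
Equality holds in \eqref{eq:kappa} for this $\tau$. Therefore
\begin{equation}\label{eq:three}
[g(z_\pm),\bar v]=\tau^2+\gamma=|\bar v|^2,\qquad[g(z_\circ),\bar v]=\frac{\tau+\gamma}{\rho}=\frac\kappa\rho\,|\bar v|^2>|\bar v|^2.
\end{equation}

For the infeasible problem take $P(\{z_+,z_-,z_\circ\},0)$, which has $d=1/\rho$. By \eqref{eq:three} and Fact~\ref{f:proj}, $v=\bar v$. Since $[g_k-v,v]\to0$, we have $z_k\ne z_\circ$ for large $k$. Then $\sigma_k=1$ and $\rho_k=\rho$.

For the feasible problem take $P(Z,\varphi_0)$ with
\[
Z:=\big\{\nu z:0\le\nu\le1,\ z\in\{z_+,z_-,z_\circ\}\big\},\qquad\varphi_0(\nu z):=-\sqrt\nu.
\]
Here $M_P=0$, and $\bf(N)$ holds because $\sqrt\nu/\nu\to\infty$ as $\nu\downarrow0$. For $-1\le\lambda<0$, the set $Z_\lambda$ is given by $\nu\ge\lambda^2$. Hence $d(\lambda)=\lambda^2/\rho$, and $v_\lambda=\lambda^2\bar v$ by \eqref{eq:three}. So Theorem~\ref{th:dir} applies with $e=\bar v/|\bar v|$. If $z_k=\nu z_\circ$, then $\lambda_k^2=\nu$ and
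\[
[g_k,e]-|v_{\lambda_k}|=(\kappa/\rho-1)\,\nu|\bar v|=(\kappa-\rho)|\bar v|\,\sigma_k.
\]
By \eqref{eq:contact}, this happens only finitely often. For all other $k$ we have $z_k=\nu z_\pm$ with $\nu>0$, and $\rho_k=\nu/(\nu/\rho)=\rho$.
\end{proof}

\subsection{The Critical Deflection for the Sharp Lagrangian}

In this subsection $A=I$, $\sigma=\|\cdot\|$ and $d>0$. We decide, for each individual problem, how much deflection is needed to remove the bias.

\begin{definition}[critical deflection]
A number $\gamma'\ge0$ is {\em admissible} if there is $z_*\in\overline Z$ with $\|z_*\|=d$ and
\begin{equation}\label{eq:ell}
\la z_*,z_*-z\ra\le\gamma'd\,(\|z\|-d)\qquad\text{for all }z\in Z.
\end{equation}
The {\em critical deflection} is $\alpha_*:=\inf\{\gamma'-1:\gamma'\text{ is admissible}\}$, with $\inf\emptyset=+\infty$.
\end{definition}

Inequality \eqref{eq:ell} extends to $\overline Z$, where it yields
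\begin{equation}\label{eq:growth}
\|z-z_*\|^2=\|z\|^2-d^2+2\la z_*,z_*-z\ra\le(\|z\|+d+2\gamma'd)(\|z\|-d).
\end{equation}
So if $\alpha_*<+\infty$, then $z_*$ is the unique point of least norm in $\overline Z$, and the admissible numbers are exactly those with $\gamma'\ge1+\alpha_*$. The {\em problem of least violation} is then to minimize $f(\cdot,z_*)$.

\begin{remark}[geometric meaning]\rm
For $\gamma'>1$, condition \eqref{eq:ell} says that $Z$ misses an open ellipsoid of revolution. This ellipsoid has a focus at the origin and eccentricity $1/\gamma'$, and $z_*$ is its vertex nearest to that focus. As $\gamma'\to\infty$, it shrinks to the ball of radius $d$. Note that $\alpha_*$ depends only on $Z$, and not on the values of the objective.
\end{remark}

\begin{theorem}[exact threshold]\label{th:crit}
Let $A=I$, $\sigma=\|\cdot\|$ and $d>0$. Every divergent run has the following properties.
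\begin{itemize}
\item[(i)] If $\alpha>\alpha_*$, then $z_k\to z_*$ and $f_k\to\beta(z_*)$. If moreover $\beta(z_*)<+\infty$, then $\{x_k\}$ is bounded, all its weak accumulation points solve the problem of least violation, and
\[
\|z_k\|-d=o(1/S_k),\qquad\|z_k-z_*\|=o\big(1/\sqrt{S_k}\big).
\]
\item[(ii)] If $\alpha=\alpha_*$, then $S_n^{-1}\sum_{k<n}s_k\|z_k-z_*\|^2\to0$.
\item[(iii)] If $\alpha<\alpha_*$, then $\{z_k\}$ does not converge, even weakly, to any point of $\overline Z$. If moreover $\alpha_*<+\infty$, then $\limsup_k\|z_k\|\ge m>d$.
\end{itemize}
\end{theorem}
\begin{proof}
The sequence $\{z_k\}$ is bounded by Lemma~\ref{lem:apriori}, and $g(\overline Z)\subset C$ because $g$ is continuous. We first show that
\begin{equation}\label{eq:iff}
\alpha\ge\alpha_*\quad\Longleftrightarrow\quad v\in g(\overline Z).
\end{equation}
If $\alpha\ge\alpha_*$, then \eqref{eq:ell} with $\gamma'=1+\alpha_*$ gives, for all $z\in Z$,
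\begin{equation}\label{eq:margin}
[g(z)-g(z_*),g(z_*)]=\la z-z_*,z_*\ra+\gamma d(\|z\|-d)\ge(\alpha-\alpha_*)\,d\,(\|z\|-d)\ge0.
\end{equation}
So $v=g(z_*)$ by Fact~\ref{f:proj}. Conversely, let $v=g(\bar z)$ with $\bar z\in\overline Z$. Since $|g(z)|^2=(1+\gamma)\|z\|^2$, we have $\|\bar z\|=d$. The inequality $[g(z)-v,v]\ge0$ is then \eqref{eq:ell} with $z_*=\bar z$ and $\gamma'=\gamma$. This proves \eqref{eq:iff}.

\medskip\noindent Proof of (ii). We have $v=g(z_*)$, so $m=d$. By Theorem~\ref{th:mean}(i), the weighted means of $\|z_k\|-d$ tend to $0$. Now use \eqref{eq:growth}.

\medskip\noindent Proof of (iii). Suppose that $z_k\rightharpoonup\bar z\in\overline Z$. Then $a=\bar z$ by Theorem~\ref{th:mean}(i). Since $\|a\|\le m$, we get $|g(\bar z)|\le|v|$. Hence $v=g(\bar z)$, contradicting \eqref{eq:iff}.

Suppose next that $\alpha_*<+\infty$ and $m=d$. As in (ii), the weighted means of $\|z_k-z_*\|^2$ tend to $0$. So $a=z_*$ and $v=g(z_*)$, which again contradicts \eqref{eq:iff}. Thus $m>d$, and $\limsup_k\|z_k\|\ge m$ by Theorem~\ref{th:mean}(i).

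\medskip\noindent Proof of (i). We use the notation of Lemma~\ref{lem:energy}, with $v=g(z_*)$. By \eqref{eq:growth} and \eqref{eq:margin}, there is $L>0$ such that, for all $k$,
\begin{equation}\label{eq:parab}
\|z_k\|-d\le L[b_k,v],\qquad|b_k|^2\le(1+\gamma)\|z_k-z_*\|^2\le L[b_k,v].
\end{equation}
Theorem~\ref{th:mean}(i) gives $[b_k,v]\to0$, so $z_k\to z_*$. By Lemma~\ref{lem:lsc}(ii),
\begin{equation}\label{eq:low}
\liminf_kf_k\ge\beta(z_*).
\end{equation}
This finishes the proof if $\beta(z_*)=+\infty$.

Otherwise $z_*\in Z$, so we may take $\mu:=\beta(z_*)\ge M_R$ in Lemma~\ref{lem:energy}. For large $k$ we have $Ls_k\le2S_k$, and then \eqref{eq:parab} shows that the last term of \eqref{eq:E2} is nonpositive. With \eqref{eq:low}, this gives $|W_{k+1}|^2\le|W_k|^2+o(s_k)$. Hence $|W_k|^2=o(S_k)$ by Fact~\ref{f:mean}. Young's inequality and \eqref{eq:parab} now yield
\[
-[b_k,W_k]\le\frac{S_k}{2L}|b_k|^2+\frac{L}{2S_k}|W_k|^2\le\frac{S_k}2[b_k,v]+o(1).
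\]
Inserting this in \eqref{eq:E1}, we obtain
\[
\big(f_k-\beta(z_*)\big)+\frac{S_k}2[b_k,v]\le o(1).
\]
Both terms on the left have nonnegative lower limit, so both tend to $0$. The rates follow from \eqref{eq:parab}. Finally, $\{x_k\}$ is bounded by Lemma~\ref{lem:lsc}(ii). Since $f$ is w-lsc, each weak accumulation point $\bar x$ satisfies $f(\bar x,z_*)\le\lim_kf_k=\beta(z_*)$.
\end{proof}

\begin{corollary}[bounds on the critical deflection]\label{cor:ball}\hfill
\begin{itemize}
\item[(i)] If $\overline Z$ is convex, then $\alpha_*=-1$. Thus Theorem~\ref{th:crit}(i) applies for every $\alpha>0$, whether or not the objective is convex.
\item[(ii)] Let $z_*\in\overline Z$ have norm $d$, and let $R>d$. If $Z$ misses the open ball of radius $R$ centred at $-(R/d-1)z_*$, then $\alpha_*\le d/(R-d)$. Equality holds if $\overline Z$ contains $-(2R/d-1)z_*$, the point of the sphere opposite to $z_*$.
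\end{itemize}
\end{corollary}
\begin{proof}
(i) By Fact~\ref{f:proj}, $\gamma'=0$ is admissible.

(ii) We check \eqref{eq:ell} with $\gamma':=R/(R-d)$. Let $z\in Z$. Expanding $\|z+(R/d-1)z_*\|^2\ge R^2$ gives
\[
\la z_*,z_*-z\ra\le\frac{\|z\|+d}{2(R-d)}\;d\,(\|z\|-d).
\]
This implies \eqref{eq:ell} when $\|z\|\le2R-d$. When $\|z\|\ge2R-d$, we have instead
\[
\la z_*,z_*-z\ra\le d(\|z\|+d)\le\gamma'd(\|z\|-d).
\]
At $z=-(2R/d-1)z_*$, both sides of \eqref{eq:ell} equal $2Rd$, so no smaller number is admissible if this point lies in $\overline Z$.
\end{proof}

\begin{example}[a target inside a sphere]\rm
Minimize a continuous function over the unit sphere of $\R^n$ subject to $x=\hat x$, where $0<\|\hat x\|<1$. Corollary~\ref{cor:ball}(ii) applies with $R=1$ and $d=1-\|\hat x\|$, and gives $1+\alpha_*=1/\|\hat x\|$. If $(1+\alpha)\|\hat x\|>1$, then $x_k\to\hat x/\|\hat x\|$ in every divergent run. If $(1+\alpha)\|\hat x\|<1$, then $\{x_k\}$ converges in none of them.
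\end{example}

\begin{remark}\rm
With a constant stepsize, Theorem~\ref{th:crit}(i) gives $\|z_k-z_*\|=o(k^{-1/2})$ when $\beta(z_*)<+\infty$. It assumes no convexity, and only $r_k\to0$. For the quadratic augmented Lagrangian method on convex problems, the rate $O(k^{-1/2})$ is obtained in~\cite{ACT} under summability conditions on the errors. That method, unlike DSG, can keep its penalty parameter fixed.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The map $A$ and the deflection do not affect the form of the convergence theorems in~\cite{BL}, but they do affect what DSG computes when there is no dual solution. The multiplier can keep the violation above the least possible level permanently. However small the deflection, the violation comes within a factor $(1+\sqrt2)/2$ of that level infinitely often, and no smaller factor works for all deflections. For the sharp Lagrangian and $d>0$, an ellipsoid with a focus at the origin decides whether the method finds the residual of least violation.

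As in~\cite{BL}, the subproblems are solved globally, up to the tolerances $r_k$. Our bound $\kappa$ also uses the fact that the increments of $c_k$ are bounded. We have not determined the optimal constant when $c_k$ grows geometrically.

\end{document}
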